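# Where the Lost Entropy Goes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A model on a countable alphabet has *entropy loss* if its maximum entropy value $h$ exceeds the entropy of its maximum entropy attractor $P$. We ask which words of a text carry the difference. For a model in equilibrium, choose a text uniformly among those $n$-word texts to which the optimal code assigns length at most $nh$. We prove that the entropy of the rarest word of the text, divided by $n$, has upper limit exactly $h-H(P)$. Thus, along a subsequence of lengths, one word carries the entire loss. No regularity of $P$ is assumed. Along other subsequences anything can happen: for one distribution obeying Zipf's law, every random partition of the loss occurs as a limit.

The proof rests on a one-big-jump theorem which holds, along a subsequence, for every heavy-tailed law on the half-line with finite mean. It also applies to simply generated trees and to allocations of $\lambda n+O(1)$ balls to $n$ boxes, with arbitrary weights in the condensation regime (of span one in the case of boxes). For these it proves a conjecture of Janson, with the optimal constant. If $O(1)$ is relaxed to $o(n)$, the conjectured conclusion can fail.

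**Keywords:** Entropy loss, Code Length Game, hyperbolic distributions, Zipf's law, condensation, one big jump, simply generated trees.

## 1 Entropy loss – overview and a generic example

Harremoës and Topsøe [9] showed that, in a model in equilibrium, all sequences of distributions with entropy tending to the supremum $h$ have a common limit $P$, the $H_{\max}$-attractor. The difference

$$a=h-H(P) \tag{1.1}$$

may be positive. The distributions $P$ for which this can occur are the *hyperbolic* ones, those that satisfy a weak form of Zipf's law. In [9] this is given a linguistic reading: a speaker can raise the bit rate by the occasional use of specialized words, without disturbing the word frequencies. We ask how many such words a typical text contains.

For an example, let $E\ge0$ be an energy function on $\mathbb N$ whose partition function has abscissa of convergence $\gamma>0$. Suppose that the distribution $P$ proportional to $e^{-\gamma E}$ exists and has finite mean energy $\lambda_c$. For $\lambda>\lambda_c$, the model "mean energy at most $\lambda$" has attractor $P$ and loss $a=\gamma(\lambda-\lambda_c)$. There are $e^{nh-o(n)}$ texts of $n$ words with total energy at most $n\lambda$. The word frequencies account for $nH(P)$ nats, and we want to locate the remaining $na$.

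Our main result, Theorem 4.1, is that for every model in equilibrium

$$\limsup_{n\to\infty}\frac1n\,H(\text{rarest word of the text})=a. \tag{1.2}$$

The upper limit cannot be replaced by a limit. Theorem 6.2 gives a single Zipfian model in which the loss is divided in every possible way along suitable subsequences. Concentration on one word is therefore the only limiting behaviour common to all models with entropy loss.

For regular tails, concentration of an excess on one coordinate is well known under the name of *condensation*. We refer to Grosskinsky, Schütz and Spohn [8] and Armendáriz and Loulakis [1] for particle systems, to Jonsson and Stefánsson [11] and Stufler [15] for trees, to Denisov, Dieker and Shneer [4] and Berger, Birkner and Yuan [2] for random walks, and to Nam [13] for microcanonical ensembles. These works give finer conclusions than ours, for all large $n$. They require assumptions such as regular variation or subexponentiality, which hyperbolicity does not supply.

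For arbitrary weights, the closest work is Janson's survey [10]. In the setting of balls in boxes, he constructs weights for which the condensate splits, or has no macroscopic part, along a subsequence. He conjectures that there is always some $\varepsilon>0$ and some subsequence along which the largest box holds at least $\varepsilon n$ balls with high probability. The answer turns out to depend on how the number $m_n$ of balls is tied to $n$. If $m_n=\lambda n+O(1)$, which includes trees, the largest box holds the *whole* excess along a subsequence (Theorem 5.1). If only $m_n/n\to\lambda$ is required, it may hold $o(n)$ balls along the full sequence (Theorem 6.3).

The idea that a heavy tail must behave regularly along some subsequence goes back to Rudin [14]. Foss and Korshunov [7] proved that $\liminf_{x\to\infty}\overline{F*F}(x)/\overline F(x)=2$ for every heavy-tailed $F$ on the half-line. There the number of summands is fixed. Here it grows in proportion to the deviation, and the conditioning is local. We borrow from these papers the idea of comparing weighted sums instead of individual terms.

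Section 2 reduces the question to one about random walks, which is solved in Section 3. Sections 4 and 5 draw the consequences, and Section 6 contains the counterexamples. An analytic lemma is proved in the appendix.

## 2 Information theoretical preliminaries

We follow the terminology of [9] and use natural logarithms. A *code* is a function $\kappa$ on $\mathbb N$ with $\sum_i e^{-\kappa_i}=1$. It *matches* the distribution $P$ given by $p_i=e^{-\kappa_i}$. The mean code length under a distribution $Q$ satisfies the *linking identity*

$$\langle\kappa,Q\rangle=H(Q)+D(Q\|P). \tag{2.3}$$

A model $\mathcal P$ is a set of distributions. It is *in equilibrium* if $h=\sup_{Q\in\mathcal P}H(Q)$ is finite and equals $\inf_\kappa\sup_{Q\in\mathcal P}\langle\kappa,Q\rangle$. We quote two facts.

* For a model in equilibrium there is a unique code with $\langle\kappa,Q\rangle\le h$ for all $Q\in\mathcal P$. It matches the attractor $P$, and $H(P)\le h$ [9, Theorem 6.2].
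* If $H(P)<h$, then $P$ is hyperbolic, that is, $\sum_i p_i^\beta=\infty$ for all $\beta<1$. Conversely, if $P$ is hyperbolic and $H(P)<h<\infty$, then $\{Q\mid\langle\kappa,Q\rangle\le h\}$ is in equilibrium with attractor $P$ and maximum entropy value $h$ [9, Theorem 8.4, its proof, and (A.45)].

Fix a model in equilibrium. We discard words of probability zero and label the others by rank, so that $p_1\ge p_2\ge\cdots>0$. The admissible *texts* of length $n$ are those on which the optimal code keeps its guarantee:

$$T_n=\Big\{w\in\mathbb N^n\ \Big|\ \sum_{i=1}^n\kappa(w_i)\le nh\Big\}.$$

Choose a text uniformly from this finite set. Let $W_n$ be its *rarest word*, the one of largest rank, and let $R_n$ be the text left when the first occurrence of $W_n$ is deleted. Write $S_n$ for the total code length, and $M_n\ge M_n'$ for the two largest code lengths. Thus $M_n=\kappa(W_n)$.

If $\mathsf E$ denotes expectation for independent words with distribution $P$, then for any set $B$ of texts

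$$\#(T_n\cap B)=e^{nh}\,\mathsf E\big[e^{S_n-nh};\ S_n\le nh,\ B\big]. \tag{2.4}$$

**Lemma 2.1.** *We have $\log\#T_n=nh-o(n)$. Moreover, for the uniformly chosen text:*

*(i) for fixed $j$ and $\varepsilon>0$, the probability that the $j$ largest code lengths sum to more than $(a+\varepsilon)n$ tends to zero;*

*(ii) $H(W_n)$ equals the mean of $M_n$ up to $o(n)$, $H(W_n)+H(R_n)=nh+o(n)$, and $D(R_n\|P^{n-1})=o(n)$.*

*Proof.* By (2.4), $\#T_n\le e^{nh}$. If $h=\kappa_1$, then $P$ is uniform and equality holds. Otherwise $h>\kappa_1$. Choose $Q\in\mathcal P$ with $H(Q)>h-\varepsilon$, condition it on a large finite set, and mix in a little mass at word 1. This gives a finitely supported $Q'$ with $\langle\kappa,Q'\rangle<h$ and $H(Q')>h-2\varepsilon$. For large $n$ the $Q'$-typical texts lie in $T_n$, and the first assertion follows.

On the event in (i), some $n-j$ words have total code length less than $(H(P)-\varepsilon)n$. Code lengths are non-negative, so by Chernoff's bound this has $P^n$-probability at most $n^je^{-cn}$ for some $c>0$. Now use (2.4) and the first assertion.

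The text is determined by $W_n$, $R_n$ and one position. Let $\bar S_n\le nh$ be the mean of $S_n$ over $T_n$. The linking identity gives

$$\log\#T_n-\log n\le H(W_n)+H(R_n)=\bar S_n-D(W_n\|P)-D(R_n\|P^{n-1}).$$

Hence both divergences are $o(n)$, and (ii) follows. □

Arguments of this kind underlie conditional limit theorems, cf. Csiszár [3]. They cannot decide how large $M_n$ is, since the competing ways of placing the loss differ only by factors $e^{o(n)}$.

## 3 One big jump, without regularity

Let $F$ be a distribution on $[0,\infty)$ with finite mean $\mu$. Assume that it is *heavy-tailed*: $\int e^{\theta y}F(dy)=\infty$ for all $\theta>0$. Put $\overline F(y)=F([y,\infty))$. Let $\xi_1,\xi_2,\dots$ be independent with law $F$. The sum of the first $n$ is $S_n$, and the two largest among them are $M_n\ge M_n'$. We set $S_0=M_0=0$.

Fix $h>\mu$ and put $a=h-\mu$. Borel functions $\varphi_n:\mathbb R\to[0,1]$ are *admissible* if there are positive constants $C,c,K$ and an integer $\ell\ge0$ such that, for all $n$,

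$$\varphi_n(s)\le Ce^{-c|s-nh|}\quad\text{for all } s, \tag{3.5}$$

$$\mathsf E\big[\varphi_{n+\ell}(s+S_\ell);\ M_\ell\le K\big]\ge c\quad\text{for } nh-h<s\le nh. \tag{3.6}$$

If $F$ is carried by the integers, (3.6) is required for integer $s$ only. Put $z_n=\mathsf E\varphi_n(S_n)$. When $z_n>0$, define

$$\mathsf P_n(B)=z_n^{-1}\,\mathsf E[\varphi_n(S_n);B].$$

**Theorem 3.1 (one big jump).** *There is a sequence $x_k\to\infty$, depending only on $F$, with the following property. For every $h>\mu$ and every admissible $(\varphi_n)$ there are integers $n_k\sim x_k/a$ such that $z_{n_k}>0$ and*

$$M_{n_k}/x_k\to1,\qquad M'_{n_k}/x_k\to0\qquad\text{in }\mathsf P_{n_k}\text{-probability.}$$

The $x_k$ come from the next lemma, which is proved in the appendix. We suppress the index $k$.

**Lemma 3.2 (scales).** *There is a sequence of quadruples $(x,b,\theta,I)$ with $x\to\infty$, $b\le x$, $b/x\to1$, $0\le\theta\to0$ and $I\subseteq[x,(1+o(1))x]$ an interval, for which the following holds. Put*

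$$Z=\int_{[0,b)}e^{\theta y}F(dy),\qquad \tilde F(dy)=Z^{-1}e^{\theta y}1_{\{y<b\}}F(dy),\qquad G=x\int_Ie^{\theta y}F(dy).$$

*Then $Z\to1$, the laws $\tilde F$ are uniformly integrable, and their means tend to $\mu$. Furthermore, one of the following holds along the whole sequence:*

*(a) $G\ge x^2$;*

*(b) $\theta=0$, $b=x$, and there are a constant $r>1$ and numbers $q\to0$ with $q\ge x^{1-r}$ such that $G\ge q^{3/2}/4$ and*

$$\overline F(y)\le \frac{2q}{x}\Big(\frac xy\Big)^r\quad\text{for }0<y\le x. \tag{3.7}$$

*Proof of Theorem 3.1.* Fix $0<\varepsilon<1$. Below, $c$ and $C$ are positive constants which may depend on $\varepsilon$ but not on $k$, and $k$ is large. Define

$$\mathcal N=\{n\mid |an-x|\le\varepsilon x/4\},\qquad v_n=Z^{-n}e^{\theta nh},\qquad \psi_n(s)=\varphi_n(s)e^{-\theta(s-nh)}.$$

Put $n^*=\max\mathcal N\le 2x/a$. Let $\tilde{\mathsf E}$ refer to independent variables with law $\tilde F$. We compare sums over $\mathcal N$ with weights $v_n$.

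*Step 1: the total weight.* Keep only configurations with one term in $I$ and all other terms below $b$. This gives

$$v_nz_n\ge \frac nZ\int_I e^{\theta y}\,\tilde{\mathsf E}\psi_n(y+S_{n-1})\,F(dy). \tag{3.8}$$

For $y\in I$, let $\tau$ be the first $n$ with $y+S_{n-1}\le nh$. Since $y>h$ and the $\xi_i$ are non-negative, $\tau h-h<y+S_{\tau-1}\le\tau h$.

By uniform integrability, the weak law of large numbers holds for the varying laws $\tilde F$. As $S_n$ is monotone in $n$, it follows that $\max_{n\le2x/a}|S_n-n\mu|/x\to0$ in probability. Hence $a\tau/x\to1$ in probability, uniformly for $y\in I$. In particular, $\tau+\ell\in\mathcal N$ with probability at least $1/2$.

For $s$ as in (3.6),

$$\tilde{\mathsf E}\psi_{n+\ell}(s+S_\ell)=Z^{-\ell}e^{-\theta(s-(n+\ell)h)}\,\mathsf E[\varphi_{n+\ell}(s+S_\ell);M_\ell<b]\ge ce^{-C|\theta|}.$$

Sum (3.8) over $\mathcal N$ and apply the strong Markov property at $\tau$. We obtain

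$$\sum_{n\in\mathcal N}v_nz_n\ge ce^{-C|\theta|}\,G. \tag{3.9}$$

Here $\theta\to0$; the exponential factor is recorded for use in Section 5. In both cases of Lemma 3.2 we have $G\ge x^{-C}$, and $v_n=e^{o(x)}$ on $\mathcal N$. So contributions of order $e^{-cx}$ are negligible. By (3.5), we may therefore restrict attention to the event $|S_n-nh|\le\varepsilon x/4$. On this event, for $n\in\mathcal N$,

$$|S_n-n\mu-x|\le\varepsilon x/2. \tag{3.10}$$

*Step 2: terms that are too large.* If (3.10) holds and $M_n+M_n'>(1+\varepsilon)x$, then some $n-2$ terms have sum less than $n\mu-\varepsilon x/2$. By Chernoff's bound this has probability at most $n^2e^{-cx}$, which is negligible.

*Step 3: no term is large enough.* We claim that

$$\sum_{n\in\mathcal N}v_n\,\mathsf E[\varphi_n(S_n);\ M_n<(1-\varepsilon)x]=o(G). \tag{3.11}$$

In case (a), note that $(1-\varepsilon)x<b$ and

$$v_n\,\mathsf E[\varphi_n(S_n);\ M_n<b]=\tilde{\mathsf E}\psi_n(S_n). \tag{3.12}$$

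By (3.5), and as $\theta\to0$, we have $\psi_n\le C$. The sum in (3.11) is thus at most $Cx=o(G)$.

In case (b), (3.7) gives $v_n\le2$ on $\mathcal N$. Put $\eta=\varepsilon/(4r+4)$ and $Y_i=\min(\xi_i,\eta x)$. Let $\sigma$ be the first $n$ at which either two of $\xi_1,\dots,\xi_n$ exceed $\eta x$, or

$$\sum_{i\le n}(Y_i-\mu)\ge\varepsilon x/2. \tag{3.13}$$

If at most one term exceeds $\eta x$, then $\sum_{i\le n}Y_i\ge S_n-M_n$. Hence (3.10) and $M_n<(1-\varepsilon)x$ together imply $\sigma\le n$.

The walk $S_m-mh$ has negative drift. Its expected number of visits to an interval of length one is therefore bounded, uniformly in the interval [6, Section VI.10]. By (3.5) and the strong Markov property at $\sigma$, the sum in (3.11) is at most

$$C\,\mathsf P(\sigma\le n^*)+Ce^{-cx}.$$

By (3.7), the probability of two terms exceeding $\eta x$ up to time $n^*$ is at most $(n^*\overline F(\eta x))^2\le Cq^2$. For (3.13) we use a truncated exponential bound of Fuk–Nagaev type, cf. [12]. Put $s=q^{1/(r+1)}$. Then (3.7) gives

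$$\mathsf EY_1^2\le\mu sx+x^2\overline F(sx)\le(\mu+2)sx.$$

Choose $t>0$ with $e^{t\eta x}=1/s$. Since $0\le Y_1\le\eta x$,

$$\mathsf Ee^{tY_1}\le1+t\mu+\frac{e^{t\eta x}\,\mathsf EY_1^2}{(\eta x)^2}\le\exp(t\mu+C/x).$$

So $\exp\big(t\sum_{i\le n}(Y_i-\mu)-Cn/x\big)$ is a non-negative supermartingale. By the maximal inequality, (3.13) occurs up to time $n^*$ with probability at most

$$Ce^{-t\varepsilon x/2}=Cs^{\varepsilon/(2\eta)}=Cq^2.$$

As $q^2=o(G)$, this proves (3.11).

*Step 4: conclusion.* Let $B_n$ be the event $(1-\varepsilon)x\le M_n\le M_n+M_n'\le(1+\varepsilon)x$. We have shown that

$$\sum_{n\in\mathcal N}v_n\,\mathsf E[\varphi_n(S_n);B_n^c]=o\Big(\sum_{n\in\mathcal N}v_nz_n\Big).$$

For every large $k$ there is thus an $n\in\mathcal N$ with $z_n>0$ and $\mathsf P_n(B_n^c)\le\varepsilon$. Letting $\varepsilon$ decrease to zero sufficiently slowly with $k$ completes the proof. □

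## 4 The rarest word

We return to the uniformly chosen text of Section 2.

**Theorem 4.1 (location of the loss).** *For every model in equilibrium,*

$$\limsup_{n\to\infty}\frac{H(W_n)}n=h-H(P).$$

*If $a=h-H(P)>0$, there are numbers $x_k\to\infty$, depending only on $P$, and lengths $n_k\sim x_k/a$ along which*

$$\frac{M_n}n\to a,\qquad\frac{M_n'}n\to0\quad\text{in probability},\qquad\frac{H(W_n)}n\to a,\qquad\frac{H(R_n)}n\to H(P).$$

*Proof.* Since $0\le M_n/n\le h$, Lemma 2.1 shows that the upper limit is at most $a$. This settles the case $a=0$.

If $a>0$, then $P$ is hyperbolic. This says precisely that the law $F$ of the code length of a $P$-distributed word is heavy-tailed. Its mean is $H(P)$. The functions $\varphi_n(s)=e^{s-nh}1_{\{s\le nh\}}$ are admissible with $\ell=0$. By (2.4), $\mathsf P_n$ is the law of the code lengths of the uniformly chosen text. Theorem 3.1 now gives the assertions about $M_n$ and $M_n'$, and Lemma 2.1(ii) gives the rest. □

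When $a>0$, let $\Pi_n$ be the sequence of code lengths of the text, arranged in decreasing order, divided by $an$ and padded with zeros. It records how the loss is shared. We use the topology of coordinatewise convergence. By Lemma 2.1(i), every limit law of $\Pi_n$ is carried by the compact set

$$\nabla=\Big\{s_1\ge s_2\ge\cdots\ge0\ \Big|\ \sum_is_i\le1\Big\}.$$

**Corollary 4.2.** *For every model in equilibrium with entropy loss, the point mass at $(1,0,0,\dots)$ is a limit law of $\Pi_n$. In particular, if $\Pi_n$ converges in law, then its limit is this point mass.*

## 5 Boxes and trees

Let $w_0,w_1,\dots$ be non-negative weights with $w_0>0$, and let $\rho<\infty$ be the radius of convergence of $\sum_jw_jt^j$. If $\rho>0$, assume that $\sum_jjw_j\rho^j<\infty$, and let $\nu$ be the mean of the distribution proportional to $w_j\rho^j$. If $\rho=0$, put $\nu=0$.

An allocation $(y_1,\dots,y_n)$ of $m$ balls to $n$ boxes is given probability proportional to $\prod_iw_{y_i}$. The *condensation regime* of [10] is $m/n\to\lambda>\nu$. A *simply generated tree* is a rooted ordered tree with $n$ vertices, chosen with probability proportional to the product of the weights of its outdegrees. Its multiset of outdegrees is distributed as that of the allocation with $m=n-1$, cf. [10].

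**Theorem 5.1 (condensation for arbitrary weights).** *Let the weights be as above.*

*(i) Suppose that $\gcd\{j\mid w_j>0\}=1$, that $\lambda>\nu$ and that $m_n=\lambda n+O(1)$. Along a subsequence, the two largest box contents, divided by $n$, tend in probability to $\lambda-\nu$ and $0$.*

*(ii) Suppose that $\nu<1$. Along a subsequence, the two largest outdegrees of the simply generated tree, divided by $n$, tend in probability to $1-\nu$ and $0$.*

*Proof.* Take $h=\lambda$ and $\varphi_n(s)=1_{\{s=m_n\}}$. For (ii), take $\lambda=1$ and $m_n=n-1$. Condition (3.5) is clear. For (3.6) it suffices to write $m_{n+\ell}-s$ as a sum of $\ell$ numbers from a fixed finite part of the support.

In (ii) we have $s=n$, and we take $\ell=1$ and the number $0$. In (i), fix a point $j>\lambda$ of the support, which is infinite. For each residue modulo $j$, fix a sum of support points having that residue. We have $m_{n+\ell}-s=\lambda\ell+O(1)$, uniformly in $n$ and $\ell$. For a large fixed $\ell$, this number is one of the chosen sums plus at most $\lambda\ell/j+O(1)$ copies of $j$. That uses fewer than $\ell$ terms, and we pad with zeros.

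If $\rho>0$, the distribution proportional to $w_j\rho^j$ is heavy-tailed with mean $\nu$. Conditioned on $S_n=m_n$ it gives the allocation, so Theorem 3.1 applies.

Now let $\rho=0$, and normalize so that $w_0=1$. We run the proof of Theorem 3.1 with $\mu=0$ and the infinite measure $F=\sum_jw_j\delta_j$. The symbol $\mathsf E$ then means integration against the product measure, and $z_n$ is a finite sum. We need a replacement for Lemma 3.2. Put

$$u_j=\frac{\log(j^4w_j)}j,\qquad U(y)=\max_{1\le j\le y}u_j.$$

Then $U(y)\to\infty$. Call an integer $x$ a *record* if $u_x=U(x)$. For each $0<\delta<1$ there are arbitrarily large records with

$$U(x)\ge(1+x^{-1/2})\,U((1-\delta)x). \tag{5.14}$$

Otherwise we could pass repeatedly from a large record $x$ to a record $x'\le(1-\delta)x$ with $U(x')=U((1-\delta)x)$. The product of the factors $1+x^{-1/2}$ along such a chain is bounded, so $U$ would be bounded.

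Choose records $x\to\infty$ satisfying (5.14) with $\delta\to0$. Put

$$\theta=-U((1-\delta)x),\qquad b=\lfloor(1-\delta)x\rfloor+1,\qquad I=\{x\}.$$

Then $\theta\to-\infty$, and $w_je^{\theta j}\le j^{-4}$ for $1\le j<b$. By dominated convergence, $Z\to1$ and the first two moments of $\tilde F$ tend to zero. By (5.14), $G\ge x^{-3}e^{|\theta|\sqrt x}$.

The derivation of (3.9) applies unchanged. Since $\psi_n\le e^{C|\theta|}$, identity (3.12) bounds the sum in (3.11) by $Cxe^{C|\theta|}$. This is negligible compared with the right-hand side of (3.9). The event in Step 2 cannot occur, because $m_n<(1+\varepsilon)x$ for $n\in\mathcal N$. Step 4 concludes the proof. □

## 6 Other lengths and other budgets

Our examples have integer energies. Suppose that there are $d_j$ words of energy $j$, with $d_0=1$, and put

$$f_j=2^{-j}d_j,\qquad A=\sum_jf_j,\qquad \nu=A^{-1}\sum_jjf_j.$$

We assume that $\nu$ is finite. Give each word of energy $j$ the probability $2^{-j}/A$. Its code length is $j\log2+\log A$, and the energy has law $F\{j\}=f_j/A$. For $h=\lambda\log2+\log A$, the set $T_n$ consists of the texts of total energy at most $\lambda n$, and $a=(\lambda-\nu)\log2$.

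In this section $S_n$ and $M_n$ refer to energies, and $\varphi(u)=2^u1_{\{u\le0\}}$. The number of $n$-word texts of energy at most $m$ is

$$2^mA^n\,\mathsf E\varphi(S_n-m). \tag{6.15}$$

If the energies are confined to $0$ and a rapidly increasing sequence, then $M_n/n$ can be near $\lambda-\nu$ only when $(\lambda-\nu)n$ is near a member of that sequence. So the good lengths in Theorem 4.1 may be arbitrarily sparse. Lacunary examples of this kind are due to Janson [10]. We now extend his construction to a universal one, in the spirit of Doeblin's universal laws [6, Section XVII.9]. Until Theorem 6.3 we take $\lambda=1$.

Consider laws $\pi=\sum_{l=1}^L\pi_l\delta_{s_l}$ on $\nabla$, with $\pi_l>0$, where each $s_l=(s_{l,1},\dots,s_{l,r})$ is a partition of $1$ into the same number $r\ge2$ of positive parts. Call $\pi$ *generic* if $1$ and the numbers $s_{l,i}$ with $i<r$ are linearly independent over $\mathbb Q$. Finite partitions of $1$ are dense in $\nabla$. By splitting off tiny parts and perturbing, we see that generic laws are dense among all laws on $\nabla$.

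For a generic law, suppose that $\sum c_{l,i}s_{l,i}=1$ with non-negative integers $c_{l,i}$. Substituting $s_{l,r}=1-\sum_{i<r}s_{l,i}$ shows that $c_{l,i}=c_{l,r}$ for all $i$ and that $\sum_lc_{l,r}=1$. Thus $(c_{l,i})$ selects exactly one of the partitions.

**Lemma 6.1.** *Suppose that $F$ is non-degenerate, that $f_j$ decays exponentially and that $\nu<1$. Let $\pi$ be generic. For each large $n$ one can add finitely many words, all with energy of order $n$, so that $\sum jf_j$ increases by $O(1/n)$ and the following holds. The ranked energies of a uniform $n$-word text of energy at most $n$, divided by $(1-\nu)n$, converge in law to $\pi$ as $n\to\infty$.*

*Proof.* The symbols $F,A,\nu$ refer to the old words. Put $x=\lfloor(1-\nu)n\rfloor$, and choose integers $j_{l,i}=s_{l,i}x+O(1)$ with $\sum_ij_{l,i}=x$ for every $l$. Add $2^{j_{l,i}}g_{l,i}$ words of energy $j_{l,i}$, where $g_{l,i}\sim\pi_l^{1/r}n^{-2}$ is chosen to make this number an integer. The increase of $\sum jf_j$ is $O(1/n)$.

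Classify texts by the numbers $c=(c_{l,i})$ of new words of each kind. Their total $|c|$ is bounded. Put $x_c=\sum c_{l,i}j_{l,i}$. By (6.15), the class $c$ has size

$$2^nA^{n-|c|}\,\frac{n!}{(n-|c|)!}\prod_{l,i}\frac{g_{l,i}^{c_{l,i}}}{c_{l,i}!}\ \mathsf E\varphi(S_{n-|c|}+x_c-n).$$

If $c$ selects the $l$'th partition, this is $(\pi_l+o(1))V_n$ with $V_n$ independent of $l$. By the central limit theorem, $S_{n-r}+x-n$ lies in $[-\sqrt n,0]$ with probability bounded away from zero. Hence $V_n=(2A)^ne^{-o(n)}$.

For every other $c$, genericity shows that $|x_c-x|$ is at least a constant times $n$. The expectation is then exponentially small by Chernoff's bound. The contribution of texts containing an old word of energy above $\varepsilon n$ is also exponentially small compared with $(2A)^n$. The result follows. □

**Theorem 6.2 (a universal Zipfian model).** *There is a model in equilibrium with entropy loss whose attractor satisfies*

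$$\lim_{i\to\infty}\frac{\log(1/p_i)}{\log i}=1$$

*and for which every probability law on $\nabla$ is the limit law of $\Pi_n$ along some subsequence.*

*Proof.* Let $(\pi^{(k)})$ be a dense sequence of generic laws in which every member is repeated infinitely often. Fix a metric for weak convergence of laws on $[0,2]^{\mathbb N}$. Start with $d_0=d_5=1$, all other $d_j=0$, and $n_0=5$.

At stage $k\ge1$, first choose $L_k>n_{k-1}$ and raise $d_j$ to $\max(d_j,\lceil2^{(1-1/k)j}\rceil)$ for all $j>L_k$. Take $L_k$ so large that $\sum jf_j$ increases by less than $2^{-k-3}$. The $f_j$ still decay exponentially.

Next apply Lemma 6.1 to $\pi^{(k)}$. Take $n=n_k$ so large that the new energies exceed $L_k$, that $\sum jf_j$ again increases by less than $2^{-k-3}$, and that the law in the lemma is within $1/k$ of $\pi^{(k)}$.

Each $d_j$ is changed only finitely often, and in the end $\sum jf_j<1/2$. Stages after the $k$'th affect only energies above $n_k$, so they do not change $T_{n_k}$. The values of $\nu$ used at the successive stages converge to the final value. Therefore the distance between the law of $\Pi_{n_k}$ and $\pi^{(k)}$ tends to zero, and every law on $\nabla$ is a limit law.

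Finally, $2^{(1-o(1))j}\le d_j\le2^j$. A word of energy $j$ has rank $i$ between $d_{j-1}$ and $2^{j+1}$, so $\log i\sim j\log2\sim\kappa_i$. In particular $P$ is hyperbolic. Since $\nu<1$, the model $\{Q\mid\langle\kappa,Q\rangle\le h\}$ has attractor $P$ and positive loss. □

The last result shows that it matters that the budget is $nh$, rather than $nh+o(n)$.

**Theorem 6.3 (perturbed budgets).** *Put $t_k=\lfloor e^k\rfloor$ for $k\ge0$. Let $d_0=1$, $d_{t_k}=\lceil2^{t_k}t_k^{-4}\rceil$, and $d_j=0$ otherwise. Then $F$ is heavy-tailed with finite mean $\nu$. For every $\lambda>\nu$ there are integers $m_n=\lambda n+o(n)$ such that $M_n/n\to0$ in probability along the full sequence, both for the uniform text of energy at most $m_n$ and for the allocation of $m_n$ balls with weights $f_j$.*

*Proof.* The quantity $t_k^4F\{t_k\}$ is bounded above and below by positive constants. So $F$ is heavy-tailed, has finite variance and satisfies $\overline F(y)\le Cy^{-4}$. Its support contains $0$ and $1$. The two ensembles arise by weighting the independent variables with $\varphi(S_n-m_n)$ and with $1_{\{S_n=m_n\}}$, and we treat them together.

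Fix an integer $J\ge1$ and put $\alpha=\lambda-\nu$. For large $n$, let $k$ be maximal with $t_k\le\alpha n/J$. Put

$$j=\lfloor\alpha n/t_k\rfloor,\qquad m_n=\lfloor\nu n\rfloor+jt_k.$$

Then $J\le j\le3J$ and $|m_n-\lambda n|\le\alpha n/J+1$. By the local central limit theorem, the total weight is at least

$$F\{t_k\}^j\ \mathsf P(S_{n-j}=\lfloor\nu n\rfloor)\ge n^{-12J-1} \tag{6.16}$$

for large $n$.

Call a term *large* if it exceeds $\sqrt n$. The probability of $12J+2$ or more large terms is at most $(C/n)^{12J+2}$. By Bernstein's inequality, the sum of the other terms differs from $\nu n$ by more than $n^{3/4}$ with probability at most $2e^{-cn^{1/4}}$. The event $|S_n-m_n|>n^{3/4}$ has weight at most $2^{-n^{3/4}}$. All three are negligible compared with (6.16). Hence, with probability tending to one, there are fewer than $12J+2$ large terms and their sum is $jt_k+O(n^{3/4})$.

For large $n$, such a configuration has no term above $t_k$. Suppose the contrary, and divide by $t_k$, which is of order $n$. Pass to a subsequence along which $j$ and the number of large terms are constant, and along which, for each large term $t_i$, the difference $i-k$ is constant or tends to $-\infty$. In the limit we obtain a finite relation $\sum_le^{i_l}=j$ with integers $i_l$, at least one of them positive. This contradicts the transcendence of $e$.

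Thus $M_n\le\alpha n/J$ with probability tending to one. Now let $J$ tend to infinity sufficiently slowly with $n$. □

## 7 Zipf's law

The discussion of language in [9] suggests that a bit rate above $H(P)$ is achieved by many specialized words, each carrying a small part of the excess. Theorem 6.2, applied to the point mass at $(0,0,\dots)$, shows that a typical text can look like this at suitable lengths, even when Zipf's law holds as a true limit. Theorem 4.1 shows that no model with entropy loss produces this picture at all lengths. For infinitely many $n$, a typical text in $T_n$ consists of $n-1$ words spoken at the ordinary rate $H(P)$, and one word which carries all the rest.

These are statements about uniform sampling under the budget $nh$, not empirical claims about language. Theorem 6.3 shows that a suitable change of the budget by $o(n)$ can spread the loss at every length. We do not know whether, under the exact budget, the lengths at which some word carries a fixed positive fraction of the loss always have positive upper density.

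## A The choice of scales

*Proof of Lemma 3.2.* We distinguish two cases.

*Case 1: $y^r\overline F(y)$ is unbounded for some $r>1$.* We verify (b) by choosing a Pólya peak of the tail, cf. Drasin and Shea [5]. Put $\chi(z)=\min(z^r,z)$. For $u>0$ the function $y\mapsto\overline F(y)\chi(y/u)$ is upper semi-continuous. It tends to zero at $0$ and, as $\mu<\infty$, at $\infty$. Let $t>0$ maximize it. Since $\chi(z)/z^r$ is non-increasing and $\chi(z)/z$ is non-decreasing,

$$\overline F(y)\le\overline F(t)(t/y)^r\quad(0<y\le t),\qquad\overline F(2t)\le\tfrac12\overline F(t). \tag{A.17}$$

Maximality also gives $t^r\overline F(t)\ge y^r\overline F(y)$ for $y\le u$. Hence $t^r\overline F(t)\to\infty$ as $u\to\infty$. In particular $t\to\infty$, so $q=t\overline F(t)\to0$, and eventually $q\ge t^{1-r}$.

The interval $[t,2t)$ has mass at least $q/(2t)$. Divide it into $\lceil q^{-1/2}\rceil$ equal half-open intervals. One of them, $I$, has mass at least $q^{3/2}/(4t)$. Let $x$ be its left endpoint, and take $b=x$ and $\theta=0$. Then $I\subseteq[x,(1+\sqrt q)x]$, $G\ge q^{3/2}/4$ and $q\ge x^{1-r}$.

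For $y\le t$, inequality (3.7) follows from (A.17). For $t\le y\le x$, it follows from $\overline F(y)\le q/t\le2q/x$. The assertions about $Z$ and $\tilde F$ hold because $\tilde F$ is $F$ conditioned on $[0,x)$.

*Case 2: $y^r\overline F(y)$ is bounded for every $r$.* Put $f_j=F([j,j+1))$. Choose $j_0\ge1$ such that $f_{j_0}>0$ and $j^4f_j<1$ for all $j\ge j_0$. Define

$$u_j=\frac{\log(j^4f_j)}j,\qquad U(y)=\max_{j_0\le j\le y}u_j.$$

Then $U<0$. As $F$ is heavy-tailed, $U(y)\to0$. So there are infinitely many *records*, that is, integers $x$ with $u_x=U(x)$. We claim that for each $0<\delta<1$ there are arbitrarily large records with

$$U(x)-U((1-\delta)x)\ge\frac{5\log x}x. \tag{A.18}$$

Suppose not, and let $y<x$ be large records. Pass from $x$ to a record $x'\le(1-\delta)x$ with $U(x')=U((1-\delta)x)$, and repeat until a record at most $y$ is reached. The records visited before that exceed $y$ and are geometrically separated. Summing the increments gives

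$$U(x)-U(y)\le C_\delta\frac{\log y}y.$$

Let $x\to\infty$. Then $u_y\ge-C_\delta(\log y)/y$, that is, $f_y\ge y^{-4-C_\delta}$. This holds for all large records $y$, contrary to the assumption of Case 2. The claim follows.

Choose records $x\to\infty$ satisfying (A.18) with $\delta\to0$, and put

$$\theta=-U((1-\delta)x),\qquad b=\lfloor(1-\delta)x\rfloor+1,\qquad I=[x,x+1).$$

Then $0<\theta\to0$. For $j_0\le j<b$,

$$\int_{[j,j+1)}e^{\theta y}F(dy)\le e^\theta j^{-4}.$$

By dominated convergence, $Z\to1$, the means of the laws $\tilde F$ tend to $\mu$, and their second moments are bounded. Finally, (A.18) gives

$$G\ge xf_xe^{\theta x}=x^{-3}e^{x(u_x+\theta)}\ge x^2,$$

which is (a). □
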